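# A square-root law for batch active search with positively correlated labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Active search spends a budget of $T$ queries on finding as many targets as possible. Querying $b$ points at a time can reduce the optimal yield by a factor of $\Omega(b/\log T)$. We show that positive correlation makes parallelism much cheaper.

Suppose the prior is a ferromagnetic Ising model on a graph of maximum degree $\Delta$, and the pool holds at most $K$ targets apart from a small tail. Then $\tilde O(\sqrt K/\varepsilon)$ batches and $T+\tilde O(\Delta K)$ queries achieve a $1-\varepsilon$ fraction of the sequential optimum, up to an additive tail term. Hence, once the budget exceeds $\Delta K$ by logarithmic factors, batches of size up to about $T/\sqrt K$ cost almost nothing. Given a posterior oracle, a polynomial-time policy attains this guarantee up to a further factor $1-1/e$. The $\sqrt K$ bound is tight up to logarithmic factors, and nearly $K$ batches can be necessary if negative couplings are allowed. We also prove a square-root bound for every monotone prior, using batches of size $T$.

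## 1 Introduction

In active search, a pool of $n$ points contains an unknown set of valuable *targets*. Querying a point reveals whether it is a target, and the goal is to find as many targets as possible with $T$ queries [8]. In drug and materials screening, experiments are slow but can run side by side, so queries are submitted in batches.

Jiang et al. [11] asked how much is lost by batching. They constructed instances in which the optimal sequential policy finds $\Omega(b/\log T)$ times as many targets as any policy with batch size $b$. In those instances, a negative label raises the probability of other points. To justify one of their batch policies, however, the same authors assume that this never happens [11, Proposition 1]. Their assumption expresses the usual reason for running an active search: targets tend to occur together. We study the cost of parallelism under it.

It is natural to expect that every discovery calls for a new plan, so that finding $K$ targets takes about $K$ batches. This is true for some priors. We show that for ferromagnetic Ising priors the answer is about $\sqrt K$ batches, with a number of extra queries nearly linear in $\Delta K$. The result allows any graph of maximum degree $\Delta$, any fields, and arbitrarily strong couplings. It needs no correlation decay or small separators. The benchmark is the Bayes-optimal *sequential* policy.

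The intuition is as follows. Under positive correlation, a long trail of targets is either predictable or fragile. We can query a predictable trail in many places at once. Along a fragile trail, each batch moves the posterior mean of the total number of targets, and that mean has only a limited amount of variance to spend.

## 2 Batch active search with positively correlated labels

Let $\mathcal X$ be the pool, $Y\subseteq\mathcal X$ the random set of targets, $y_x=\mathbf 1\{x\in Y\}$, and $N=|Y|$. The utility $u(\pi)$ of a policy is the expected number of targets it queries. For $b\mid T$ and $T\le n$, let $\mathrm{OPT}_b(T)$ be the best utility achievable with $T/b$ batches of at most $b$ points. For running times, we assume a unit-cost oracle for $\Pr(y_x=1\mid\mathcal D)$ on any dataset $\mathcal D$. With $n$ calls it produces a posterior sample.

A prior with full support is *monotone* if a negative observation never raises the probability of another point, whatever was observed before. Equivalently, $\Pr(y_x=1\mid y_A)$ is nondecreasing in the labels $y_A$.

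An *Ising model* on a graph $(\mathcal X,E)$ is a prior of the form
$$\Pr(Y=A)\ \propto\ \exp\Big(\sum_{x\in A}h_x+\sum_{e\in E,\ e\subseteq A}J_e\Big).$$
It is *ferromagnetic* if every $J_e\ge0$, in which case it is monotone. Conditioning on initial observations, such as a known target, preserves this class.

We measure the number of targets by parameters $K\ge2$ and $\delta\in(0,1]$ such that
$$\mathbb E\big[N^2\,\mathbf 1\{N>K\}\big]\le\delta,\tag{1}$$
and we write $\ell=\ln(2K/\delta)$.

### 2.1 Adaptivity gap

**Theorem 1.** *Consider a ferromagnetic Ising prior with degrees at most $\Delta$, where $\Delta\ge1$, that satisfies (1). For every $T\le n$ and $\varepsilon\in(0,1)$, there is a policy that always uses*
$$O(\sqrt K/\varepsilon+\ell)\ \text{batches}\qquad\text{and}\qquad T+O(\Delta K\ell^3)\ \text{queries},$$
*and has utility at least $(1-\varepsilon)\mathrm{OPT}_1(T)-5\delta$.*

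*Given the oracle, a policy with the same resources runs in time $\mathrm{poly}(n,1/\delta)$ and has utility at least $(1-\varepsilon)(1-1/e)\mathrm{OPT}_1(T)-6\delta$.*

The batches in Theorem 1 vary in size. When targets are scarce relative to the budget, we also get a guarantee with a fixed batch size and no extra queries.

**Corollary 1.** *There is an absolute constant $c$ such that, under the assumptions of Theorem 1,*
$$T\ \ge\ c\,\varepsilon^{-2}\big(\Delta K\ell^3+b(\sqrt K+\ell)\big)\quad\Longrightarrow\quad \mathrm{OPT}_b(T)\ \ge\ (1-\varepsilon)\mathrm{OPT}_1(T)-5\delta .$$
*Under the same condition, the polynomial-time guarantee of Theorem 1 holds with $T/b$ batches of size at most $b$.*

The square root cannot be improved, and the sign condition on the couplings cannot be dropped.

**Theorem 2.** *For every integer $K\ge2$ and every $\delta\in(0,1]$, there are priors satisfying (1) with the following properties.*

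*(a) A ferromagnetic Ising model of maximum degree at most 3 on which $2K+1$ sequential queries achieve utility at least $\frac12\lfloor\sqrt{K/(16\ell)}\rfloor-1$, while $t$ batches of size $b$ achieve at most $\frac t2(\log_2b+3)+1$.*

*(b) An Ising model of maximum degree at most 4, with some negative couplings, on which $2K$ sequential queries achieve utility at least $K-1$, while $t$ batches of size $b$ achieve at most $t(\log_2b+3)+2$.*

Consider bounded degree and $T\gg K\ell^3$. Up to logarithmic factors and the tail term, batching first becomes costly at $b\approx T/\sqrt K$ for ferromagnetic models. With negative couplings it can already be costly at $b\approx T/K$.

## 3 Efficient nonmyopic batch policies

The policy for Theorem 1 has two stages.

**Seeding.** Given $Y$, independently declare each edge $e\subseteq Y$ a *bond* with probability $1-e^{-J_e}$. A *cluster* is a connected component of the graph of targets and bonds. Bonds are auxiliary and are never observed. Let $C(S)$ be the set of targets whose cluster meets $S$, and let
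$$F(S)=\mathbb E|C(S)|.$$
This score is nonmyopic, since it credits a point with all the targets to which it could eventually lead. It is also an average of coverage functions, so it is monotone and submodular. The first batch is a set $S$ of $T$ points chosen to maximize $F$, either exactly or greedily.

**Growth.** Set $\lambda=1/(4K)$ and $M=12\ell$. Draw independent standard exponential variables $\theta_x$, once for the whole search. In each round $r=0,1,2,\dots$, do the following.

1. Compute the current posterior probabilities $p_r(x)$.
2. *Mark* every known target and every $x$ with $p_r(x)\ge\lambda+\theta_x/M$. Marks are permanent.
3. Query, in one batch, every unqueried point that is marked or adjacent to a marked point.

Keeping the same thresholds throughout is what controls the number of queries. A point gets another chance of being marked only when its probability reaches a new maximum.

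**Sequential simulation.** Jiang et al. [11] build batches by running a sequential policy on fictional labels. We analyze a variant that simulates the entire run. In each round, draw a label vector from the current posterior, run $\pi$ on it from the beginning, and query every point that $\pi$ requests and that is still unqueried. No graph is needed.

**Theorem 3.** *Consider any monotone prior and any deterministic sequential policy $\pi$ that queries $T$ distinct points. After $t$ rounds of this procedure, each with at most $T$ queries, its utility $f$ satisfies*
$$u(\pi)-f\ \le\ \frac{f+\sqrt{f\operatorname{Var}N}}{t}.$$
*In particular, $t\ge\varepsilon^{-1}\big(1+\sqrt{\operatorname{Var}N/u(\pi)}\big)$ rounds give $f\ge(1-\varepsilon)u(\pi)$.*

Under (1) we have $\operatorname{Var}N\le K\,\mathbb EN+\delta$. So if $u(\pi)=\Omega(\mathbb EN+\delta)$, meaning that $\pi$ finds a constant fraction of the targets, $O(\sqrt K/\varepsilon)$ rounds again suffice. Theorem 3 covers more priors than Theorem 1, but it may use $tT$ queries in total.

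## 4 Related work

Garnett et al. [8] formulated Bayesian active search. Jiang et al. [10] showed that, for general priors accessed through an oracle on datasets smaller than the budget, no efficient policy has a constant approximation ratio. The batch problem and its adaptivity gap were introduced in [11].

Known positive results for structured correlations concern other problems. Choo et al. [4] give an optimal index policy for discounted search on forests, with queries restricted to the frontier. Ghuge et al. [9] approximate the cost of finding $k$ targets when each label is a disjunction of a few independent variables. Batch guarantees for adaptive submodular objectives [3, 7] do not apply here, because a discovery can increase the value of other queries. We know of no earlier square-root bound on the number of batches in active search.

Our proofs build on several existing ideas.

- The bonds are a version of the Fortuin–Kasteleyn and Edwards–Sokal representation [6].
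- Exchanging components between two independent samples comes from disagreement percolation [1] and cluster swapping [16].
- The score $F$ resembles the objective of influence maximization [12], and fixed random thresholds are standard in online rounding [2].
- Lemma 5 adapts an argument of O'Donnell and Servedio [15].
- Lemma 9 is a form of the OSSS inequality [14] for monotone measures, due to Duminil-Copin, Raoufi and Tassion [5]. We need conditional covariances in it, so we repeat their hybrid argument with that change.

## 5 Proof of Theorem 1

The theorem follows from one lemma for each stage.

**Lemma 1.** *Some set $S$ of $T$ points has $F(S)\ge\mathrm{OPT}_1(T)$.*

**Lemma 2.** *Start from any seed batch $S$. Run growth for $R=\lceil12\sqrt K/\varepsilon+\ell\rceil+2$ rounds, halting early if the number of marks exceeds $K+\lceil2\ell\rceil\lceil96K\ell^2\rceil$. The utility is at least $(1-\varepsilon)F(S)-5\delta$.*

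### 5.1 Comparing two samples

Let $\Omega\subseteq\mathcal X\cup E$ consist of the targets and the bonds. Call a subset of $\mathcal X\cup E$ *closed* if it contains both endpoints of each of its edges. Then $\Omega$ is closed, and for closed $A$,
$$\Pr(\Omega=A)\ \propto\ w(A):=\prod_{x\in A\cap\mathcal X}e^{h_x}\prod_{e\in A\cap E}(e^{J_e}-1).$$

Regard each edge as adjacent to its two endpoints. Fix the labels on a set $Q$, and let $\Omega,\Omega'$ be independent samples from the resulting posterior. A *piece* is a connected component of $\Omega\setminus\Omega'$. For a connected set $\beta$ disjoint from $Q$, let $\mathcal E_\beta$ be the family of closed sets $A$ such that $A\cap\beta=\emptyset$ and $A\cup\beta$ is closed.

**Lemma 3.** *Under any such posterior:*

*(a) The set $\beta$ is a piece with probability $w(\beta)\Pr(\mathcal E_\beta)^2$. Given that it is a piece, $\Omega\setminus\beta$ and $\Omega'$ have the same distribution.*

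*(b) For points $x$ and $z$, $\operatorname{Cov}(y_x,y_z)=\Pr(x\text{ and }z\text{ lie in the same piece})$.*

*Proof.* We claim that $\beta$ is a piece exactly when $\beta\subseteq\Omega$ and both $\Omega\setminus\beta$ and $\Omega'$ belong to $\mathcal E_\beta$.

Suppose $\beta$ is a piece. An edge of $\Omega$ with an endpoint in $\beta$ cannot lie in $\Omega'$, so it lies in $\beta$. Hence $\Omega\setminus\beta$ is closed. An endpoint of an edge of $\beta$ lies in $\Omega$, and therefore in $\Omega'$ or in $\beta$. Hence $\Omega'\cup\beta$ is closed.

Conversely, the stated conditions give $\beta\subseteq\Omega\setminus\Omega'$. Outside $\beta$, they force every point adjacent to $\beta$ into $\Omega'$ and every edge adjacent to $\beta$ out of $\Omega$. So $\beta$ is a whole component, which proves the claim.

On $\mathcal E_\beta$, the map $A\mapsto A\cup\beta$ is injective, preserves the observed labels, and multiplies the weight by $w(\beta)$. This gives (a).

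For (b), symmetry gives
$$\operatorname{Cov}(y_x,y_z)=\tfrac12\mathbb E[(y_x-y'_x)(y_z-y'_z)]=\mathbb E\big[\mathbf 1\{x\in\Omega\setminus\Omega'\}(y_z-y'_z)\big].$$
Condition on the piece $\beta$ containing $x$. If $z\in\beta$, then $y_z-y'_z=1$. Otherwise this difference has mean zero by (a). ∎

Part (b) also shows that the prior is monotone.

*Proof of Lemma 1.* Take a deterministic optimal sequential policy that makes exactly $T$ queries. Let $Q(A)$ be its query set when the configuration is $A$. Draw $\Omega,\Omega'$ independently from the prior, and fix a point $z$.

If the policy finds $z$ in $\Omega$, then either $z\in\Omega\cap\Omega'$ or $z$ lies in a piece. For the first case, symmetry gives
$$\Pr\big(z\in\Omega\cap\Omega'\cap Q(\Omega)\big)=\Pr\big(z\in\Omega\cap\Omega'\cap Q(\Omega')\big).$$

For the second case, fix $\beta\ni z$. The runs on $\Omega$ and $\Omega\setminus\beta$ agree until the first query in $\beta$. So if one run reaches $\beta$, both do. By Lemma 3(a),
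$$\Pr\big(\beta\text{ is a piece},\ z\in Q(\Omega)\big)\le\Pr\big(\beta\text{ is a piece},\ Q(\Omega')\cap\beta\ne\emptyset\big).$$

The events on the right-hand sides are disjoint. Each implies that the cluster of $z$ in $\Omega$ meets $Q(\Omega')$. Summing over $\beta$ and $z$ gives $\mathrm{OPT}_1(T)\le\mathbb E\,F(Q(\Omega'))$. ∎

### 5.2 The covariance spent by a batch

Consider a batch $(x_1,\dots,x_m)$ determined by a history $H$, which includes the random choices the policy has made so far. Given $H$, the law of $\Omega$ is the prior conditioned on the observed labels. Define
$$\Gamma=\mathbb E\sum_{i=1}^m\operatorname{Cov}\big(y_{x_i},N\mid H,y_{x_1},\dots,y_{x_{i-1}}\big).\tag{2}$$
We bound this quantity from both sides.

**Lemma 4.** *Let $\Omega,\Omega'$ be independent posterior samples given $H$. Then $\Gamma$ is at least the expected number of points lying in pieces that meet the batch.*

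*Proof.* Condition on $H$, and write $y_{<i}$ for the first $i-1$ labels of the batch. Let $\mathcal B_i$ be the family of connected sets that contain $z$ and $x_i$ but avoid $x_1,\dots,x_{i-1}$ and all earlier queries. Apply Lemma 3 to the posterior given $y_{<i}$, and then Jensen's inequality:
$$\mathbb E\operatorname{Cov}(y_{x_i},y_z\mid y_{<i})=\sum_{\beta\in\mathcal B_i}w(\beta)\,\mathbb E\big[\Pr(\mathcal E_\beta\mid y_{<i})^2\big]\ \ge\ \sum_{\beta\in\mathcal B_i}w(\beta)\Pr(\mathcal E_\beta)^2.$$
The last sum is the probability that $z$ lies in a piece whose first batch point is $x_i$. Sum over $i$ and $z$. ∎

**Lemma 5.** *Consider any prior and any policy. Suppose that after a fixed number of batches the policy has utility $f$, and let $V$ be the posterior mean of $N$ at that time. Then the values $\Gamma$ of any fixed subset of these batches sum to at most $\sqrt{f\operatorname{Var}V}$.*

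*Proof.* Reveal the labels one at a time. Let $W$ be the sum of $y_x-p$ over the queries $x$ in the chosen batches, where $p$ is the probability of $x$ just before it is revealed. The summands are martingale differences, so
$$\mathbb EW=0,\qquad \mathbb EW^2=\mathbb E\sum p(1-p)\le f,\qquad \mathbb E[WN]=\sum\Gamma .$$
Since $W$ is determined by the final history, $\mathbb E[WN]=\mathbb E[W(V-\mathbb EV)]$. Apply the Cauchy–Schwarz inequality. ∎

### 5.3 Analysis of the growth stage

We first analyze growth without the early halt. Let $Q_r$ be the set queried before round $r$, so that $Q_0=S$. Let $V_r$ be the posterior mean of $N$ at that time, and let $\Gamma_r$ be the quantity (2) for the batch of round $r$. Put
$$a_r=\mathbb E|C(Q_r)|,\qquad f_r=\mathbb E|Y\cap Q_r|.$$
Both sequences are nondecreasing, $a_0=F(S)$, and $a_r\le\mathbb EN\le2K$ by (1).

Let $m_r(x)=\max_{j\le r}(p_j(x)-\lambda)_+$, with $m_{-1}=0$. Given $\Omega$, a history of labels and marks imposes a separate condition on each $\theta_x$. For a point that is unmarked before round $r$, the condition is $\theta_x>Mm_{r-1}(x)$. Exponential variables are memoryless. Therefore, in round $r$, these points cross their thresholds independently, with probabilities
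$$1-\exp\big(-M(m_r(x)-m_{r-1}(x))\big).\tag{3}$$
This holds whether or not we condition on $\Omega$.

**Unfinished clusters spend covariance.**

**Lemma 6.** *For every $r$, $\ a_r-f_{r+1}\le2\Gamma_r+2\delta$.*

*Proof.* Fix $\Omega$ with $N\le K$, and fix a spanning tree of each cluster. These trees contain at most $K^2$ paths. For one such path $P$, (3) shows that
$$\mathbf 1\{\text{no point of }P\text{ is marked by the end of round }r\}\cdot\exp\Big(M\sum_{x\in P}m_r(x)\Big)$$
is a nonnegative supermartingale started from 1. The probability that it ever reaches $e^{M/4}$ is therefore at most $e^{-M/4}$.

Call the outcome *good* if $N\le K$ and, in every round $r$, every tree path $P$ with no marked point satisfies $\sum_{x\in P}p_r(x)\le\frac12$. Because $|P|\lambda\le\frac14$, a violation implies $\sum_{x\in P}m_r(x)>\frac14$. A union bound and (1) give
$$\mathbb E[N\,\mathbf 1\{\text{not good}\}]\le\delta+K^3e^{-M/4}\le2\delta .$$

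Now take a good outcome and a point $z\in C(Q_r)\setminus Q_{r+1}$. The point $z$ is unmarked, while its cluster contains a known target, which is marked. Walk from $z$ toward that target in the spanning tree, and stop just before the first marked point. Call the resulting path $P$.

The path $P$ consists of unmarked targets, so it avoids $Q_r$. Its last point is adjacent to a marked point, so it belongs to the batch of round $r$.

Draw $\Omega'$ independently from the posterior of round $r$. With probability at least $1-\sum_{x\in P}p_r(x)\ge\frac12$, it contains no point of $P$, and hence no edge of $P$. In that case $z$ lies in a piece that meets the batch. By Lemma 4,
$$\Gamma_r\ \ge\ \tfrac12\big(\mathbb E|C(Q_r)\setminus Q_{r+1}|-2\delta\big)\ \ge\ \tfrac12(a_r-f_{r+1}-2\delta).\qquad∎$$

**The available variance is limited.**

**Lemma 7.** *For every $r$, $\ \operatorname{Var}V_r\le3Ka_r+\delta$.*

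*Proof.* Condition on the history and on the clusters that meet $Q_r$. Since $w$ is a product, the rest of $\Omega$ is distributed as the prior conditioned to have no target in $Q_r\cup C(Q_r)$. By monotonicity, it contains at most $\mathbb EN$ targets in expectation. So $Z=V_r-\mathbb EN$ satisfies
$$-2K\ \le\ Z\ \le\ \mathbb E\big[\,|C(Q_r)|\ \big|\ \text{history}\big].$$

Jensen's inequality and (1) give $\mathbb EZ_+^2\le\mathbb E|C(Q_r)|^2\le Ka_r+\delta$. Since $\mathbb EZ=0$, we also have $\mathbb EZ_-^2\le2K\,\mathbb EZ_-=2K\,\mathbb EZ_+\le2Ka_r$. Add the two bounds. ∎

**Few points are marked.**

**Lemma 8.** *The early halt in Lemma 2 reduces the utility by at most $3\delta$.*

*Proof.* Let $\tau$ be the first round with $V_r>2K$. We have $V_r\le K+\mathbb E[N\mathbf 1\{N>K\}\mid\text{history}]$, so Doob's maximal inequality gives $\Pr(\tau<\infty)\le\delta/K$.

Call a mark *speculative* if it is placed on a point that is not a known target. Reveal the marking decisions one point at a time, and consider any moment in a round $r<\tau$. Each $p_j(x)$ is a martingale in $j$. By (3) and Doob's inequality, the conditional expected number of future speculative marks is at most
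$$M\sum_x\mathbb E\sup_{j\ge r}(p_j(x)-\lambda)_+\ \le\ M\sum_x\int_\lambda^1\frac{p_r(x)}v\,dv\ =\ MV_r\ln(4K)\ \le\ 48K\ell^2 .$$

By Markov's inequality, another $\lceil96K\ell^2\rceil$ such marks occur with conditional probability at most $\frac12$. Iterating, the probability of $\lceil2\ell\rceil\lceil96K\ell^2\rceil$ speculative marks before round $\tau$ is at most $2^{-2\ell}\le\delta/K$.

There are at most $N$ other marks. So the event that $N\le K$ and the policy halts early has probability at most $2\delta/K$. The loss in utility is at most $K\cdot2\delta/K+\mathbb E[N\mathbf 1\{N>K\}]\le3\delta$. ∎

*Proof of Lemma 2.* By Lemma 8, it suffices to show $f_R\ge(1-\varepsilon)a_0-2\delta$. Suppose otherwise. Then $a_0>2\delta$, and for all $j<r\le R$,
$$f_r\le a_0,\qquad a_j-f_{j+1}-2\delta\ge\varepsilon a_j,\qquad \operatorname{Var}V_r\le4Ka_r,$$
where the last bound uses Lemma 7. Lemmas 6 and 5 now give
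$$\varepsilon\sum_{j<r}a_j\ \le\ 2\sum_{j<r}\Gamma_j\ \le\ 4\sqrt{Ka_0a_r}.$$

Write $s_r=\sum_{j<r}a_j/a_0$ and $\kappa=4\sqrt K/\varepsilon$. The inequality becomes
$$s_{r+1}-s_r=a_r/a_0\ \ge\ (s_r/\kappa)^2\qquad(r\le R).\tag{4}$$

Since $s_r\ge r$, the sequence reaches $\kappa$ within $\lceil\kappa\rceil$ rounds. By (4), it passes from $2^i\kappa$ to $2^{i+1}\kappa$ within $\lceil\kappa/2^i\rceil$ further rounds. It therefore reaches $2^{\lceil\ell\rceil}\kappa$ at some $r\le3\kappa+\ell+2\le R$.

For this $r$, (4) gives $a_r\ge4^\ell a_0>(2K/\delta)\cdot2\delta=4K$. This contradicts $a_r\le2K$. ∎

### 5.4 Combining the stages

*Proof of Theorem 1.* Apply Lemma 2 to the set from Lemma 1. Each mark causes at most $\Delta+1$ queries, so growth uses $O(\Delta K\ell^3)$ queries.

For the efficient policy, draw $\mathrm{poly}(n,1/\delta)$ samples of $\Omega$. By Hoeffding's inequality and a union bound, the empirical version of $F$ is within $\delta/4$ of $F$ on all $2^n$ sets, except with probability $\delta/(2n)$.

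The empirical function is monotone and submodular, and it vanishes on the empty set. For such functions, greedy selection achieves a $1-1/e$ fraction of the best value among sets of a given size [13]. The greedy set therefore satisfies $\mathbb EF(S)\ge(1-1/e)\mathrm{OPT}_1(T)-\delta$, and we apply Lemma 2 to it.

Each round of growth makes $n$ oracle calls. Growth can stop at the first empty batch, since nothing changes afterward, so it runs in polynomial time. ∎

*Proof of Corollary 1.* Use $T'=\lceil(1-\varepsilon/2)T\rceil$ seeds. By submodularity, a uniformly random $T'$-subset of the set in Lemma 1 has expected score at least $(1-\varepsilon/2)\mathrm{OPT}_1(T)$. Choose $T'$ seeds optimally or greedily, and apply Lemma 2 with $\varepsilon/2$.

Split every batch into batches of size at most $b$. This produces at most $\big(T'+O(\Delta K\ell^3)\big)/b+R+1$ batches, which is at most $T/b$ when $c$ is large enough. ∎

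## 6 Proof of Theorem 2

In each part we analyze a prior that is a limit of Ising models on a fixed finite graph. Convergence in total variation controls the left side of (1), and it controls the utilities of all policies uniformly. The bounds below leave enough slack to pass to a nearby Ising model.

### 6.1 The ferromagnetic instance

**Construction.** Let $L=\lfloor\sqrt{K/(16\ell)}\rfloor$. If $L=0$, a pool with one point suffices, so assume $L\ge1$.

Take a complete binary tree with $L$ levels. The root is a target with probability $\frac12$. Each child of a target is independently a target with probability $\frac12$, and each child of a nontarget is a target with probability $\eta$. For $0<\eta<\frac12$, this is a ferromagnetic Ising model with $J_e=\ln\frac{1-\eta}\eta$. We analyze the limit $\eta=0$, in which $\mathbb EN=L/2$.

**The tail condition.** Let $s=1/(8L^2)$, and let $1+v_j$ be the value of $\mathbb Ee^{sN}$ for a tree with $j$ levels. Then $v_0=0$ and
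$$1+v_{j+1}=\tfrac12+\tfrac12e^s(1+v_j)^2.$$
As long as $v_j\le1/L$, this gives
$$v_{j+1}\le v_j+v_j^2/2+4s\le v_j+1/L^2 .$$
By induction, $\mathbb Ee^{sN}\le2$. Since $sK\ge2\ell\ge2$, the function $x^2e^{-sx}$ decreases for $x\ge K$. Therefore
$$\mathbb E[N^2\mathbf 1\{N>K\}]\le2K^2e^{-2\ell}\le\delta/2 .$$

**A lower bound for sequential policies.** Query the root, and then the children of every target found. When $N\le K$, this finds all targets within $2K+1$ queries. The utility is at least $L/2-\delta/2$.

**An upper bound for batch policies.** We give the policy extra information. For each query, we reveal the path from the root toward it, stopping at the first nontarget. We credit the policy with every revealed target.

Call an unrevealed point *open* if it is the root or its parent is a revealed target. Every revelation is of an open point. It removes that point and, with probability $\frac12$, opens at most two others. So the expected number of open points is at most 1 before every batch.

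Suppose there are $k\ge1$ open points. At most $\min(k2^j,b)$ points lying $j$ levels below an open point are queries of the next batch or ancestors of such queries. Each is a target with probability $2^{-j-1}$. The expected credit for the batch is thus at most
$$\sum_{j\ge0}\min(k2^j,b)\,2^{-j-1}\le\tfrac k2(\log_2b+3).$$
When $k=0$ the credit is zero. Taking expectations and summing over $t$ batches proves (a).

### 6.2 The instance with negative couplings

**Construction.** Take a complete binary tree with $K$ levels, and join each pair of siblings by an edge. Let $v(A)$ count the sibling pairs in $A$, plus the nonroot points of $A$ whose parent is not in $A$. The prior
$$\Pr(Y=A)\ \propto\ \exp\big(g|A|-g(n+1)v(A)\big)$$
is an Ising model of maximum degree at most 4. As $g\to\infty$, it converges to a uniformly random root-to-leaf path, for which $N=K$.

**The two bounds.** A sequential policy follows the path with at most two queries per level.

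For a batch policy, maintain a revealed initial segment of the path, starting with the root. The continuation is uniform. It stays among the queries of the next batch and their ancestors for $j$ more levels with probability at most $\min(1,b2^{-j})$. The expected number of such levels is at most $\log_2b+2$.

Reveal these levels and one more. The new segment contains every target queried so far, and its continuation is again uniform. After $t$ batches, its expected length is at most $1+t(\log_2b+3)$. This proves (b). ∎

## 7 Proof of Theorem 3

The following lemma takes the place of Lemmas 4 and 6.

**Lemma 9.** *Let $\nu$ be a posterior of a monotone prior, and let $Y,Y'$ be independent samples from $\nu$. Let $x_1,\dots,x_T$ be the queries of $\pi$ on $Y'$, and let $Q(\cdot)$ denote the query set of $\pi$. For every point $z$,*
$$\Pr\big(z\in Y\cap Q(Y)\big)-\Pr\big(z\in Y\cap Q(Y')\big)\ \le\ \mathbb E\sum_{k=1}^T\operatorname{Cov}_\nu\big(y_{x_k},y_z\mid y_{x_1},\dots,y_{x_{k-1}}\big).$$

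*Proof.* We generate labels one at a time. A label is set to 1 when a uniform variable falls below its conditional probability given the earlier labels. The result has law $\nu$, even when the order is random, provided each uniform variable is independent of the point it is used for and of the earlier points and labels.

Take independent uniform variables $\xi_1,\dots,\xi_T$ and $\zeta_1,\dots,\zeta_n$. Run $\pi$ with its $i$th answer generated from $\xi_i$. This defines $x_1,\dots,x_T$, which we extend to an ordering of $\mathcal X$ by a fixed rule.

For $0\le k\le T$, generate $Y^k$ in this order, using $\xi_i$ when $k<i\le T$ and $\zeta_i$ otherwise. Then $Y^0$ has law $\nu$ and $Q(Y^0)=\{x_1,\dots,x_T\}$. Also, $Y^T$ has law $\nu$ and is independent of the $\xi_i$. So the left side of the lemma equals
$$\mathbb E\big[\mathbf 1\{z\in\{x_1,\dots,x_T\}\}(y^0_z-y^T_z)\big]\ \le\ \sum_{k=1}^T\mathbb E(y_z^{k-1}-y_z^k)_+ .$$

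Fix $k$, and condition on $\xi_i$ and $\zeta_i$ for $i<k$. This determines $x=x_k$ and the labels of $x_1,\dots,x_{k-1}$, which are shared by $Y^{k-1}$, $Y^k$ and $Y^T$. Let $\nu_k$ be $\nu$ conditioned on these labels.

The configuration $Y^{k-1}$ has law $\nu_k$ even given $\zeta_k$, so it is independent of $y_x^k$. Likewise, $Y^k$ has law $\nu_k$ even given $\xi_k$, so it is independent of $y_x^{k-1}$.

After step $k$, the two configurations use the same order and the same uniform variables. If they agree at $x$, they agree everywhere. Otherwise, by monotonicity, the one containing $x$ contains the other. Therefore
$$\mathbb E|y_z^{k-1}-y_z^k|=\mathbb E\big[(y_z^{k-1}-y_z^k)(y_x^{k-1}-y_x^k)\big]=2\operatorname{Cov}_{\nu_k}(y_x,y_z).$$
The difference $y_z^{k-1}-y_z^k$ has mean zero, so its positive part has mean $\operatorname{Cov}_{\nu_k}(y_x,y_z)$. Average over the conditioning and sum over $k$. ∎

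*Proof of Theorem 3.* Let $Q_r$ be the set queried in the first $r$ rounds, and put
$$f_r=\mathbb E|Y\cap Q_r|,\qquad U_r=\mathbb E\big|(Y\cap Q(Y))\setminus Q_r\big|.$$
Thus $U_r$ counts the targets that $\pi$ would find and the batch policy has not yet found. It is nonincreasing in $r$, and $u(\pi)-f_t\le U_t$.

Apply Lemma 9 to the posterior after $r$ rounds, and sum over $z\notin Q_r$. Points that are already observed contribute no covariance, so
$$U_r-(f_{r+1}-f_r)\le\Gamma_r,$$
where $\Gamma_r$ is the quantity (2) for the next batch, listed in the order in which $\pi$ requests its points.

Sum over $r<t$, and apply Lemma 5 with $\operatorname{Var}V\le\operatorname{Var}N$:
$$t\,U_t\le f_t+\sqrt{f_t\operatorname{Var}N}.$$
This is the first claim. For the second, we may assume $f_t\le u(\pi)$ and substitute this bound on the right side. ∎

## 8 Conclusion

For bounded-degree ferromagnetic Ising priors with about $K$ targets, roughly $\sqrt K$ batches are sufficient, and sometimes necessary, to compete with optimal sequential search. Given a posterior oracle, an efficient policy attains this bound while losing a factor of about $1-1/e$.

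Three questions remain open. First, Corollary 1 requires a budget somewhat larger than $\Delta K$, so it does not determine the gap when targets outnumber the budget. Second, our lower bounds, like that of [11], use exponentially large pools, and fewer batches may suffice for ferromagnetic priors on pools of polynomial size. Third, our results require a joint distribution on the labels, so they do not directly cover the $k$-nearest-neighbor predictor used in the experiments of [11].
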